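# The Price of Not Waiting: The Optimal Rate of Federated Learning without a Delay Bound Is $1/\log T$

Claude

*Autonomous unpublished manuscript*

## Abstract

Wait-free Federated Learning (FL) aims at guarantees that do not depend on the delays of slow clients. With non-IID data this is impossible for a fixed objective, and the natural remedy is to lower the influence of delayed clients. We determine what this remedy can achieve. Suppose that all but an $\alpha$-fraction of $n$ clients respond in every round. Suppose also that the weights of the objective may be chosen *after* training, provided that no client receives more than twice its share. For non-negative $L$-smooth losses with initial value $\Delta$, and $\alpha^{-1}\log T\lesssim n\le\sqrt T$, we prove that the optimal gradient norm after $T$ iterations is $\Theta(\alpha\sqrt{L\Delta}/\log T)$. The lower bound holds for all randomized algorithms, even with exact gradients and advance knowledge of the schedule. A new algorithm, MERLIN, attains it with no bound on delays or on gradient heterogeneity. Convexity does not remove the barrier. There are strongly convex problems, with dimension and condition number polynomial in $n$, on which inverse-polynomial accuracy takes $2^{\Omega(\alpha n)}$ iterations.

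## 1 Introduction

FL trains one model on data held by many clients, some of which are slow. Wait-free algorithms such as SWIFT (Bornstein et al., 2022) never pause for a particular client, and they seek a convergence rate in which the largest delay does not appear. SWIFT states such a rate for the objective $f_p=\sum_ip_if_i$, when each active client is drawn at random from the *influence vector* $p$. Its authors suggest handling frequently delayed clients by lowering their entries of $p$. They leave the selection of $p$ to future work.

Independent random activation itself limits delays: with high probability, every client appears once in every $\mathcal O(\log(nT)/\min_ip_i)$ iterations. Without some such limit, a fixed objective is out of reach, because a client may never appear. Adjusting $p$ removes this obstacle and leaves a basic question.

> *Suppose that 99% of the clients respond in every round, and the missing 1% is arbitrary. How quickly can one reach a stationary point of $f_p$ for* **some** *reasonably balanced $p$?*

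One might expect the usual polynomial rate, since dropping stragglers is often described as merely reweighting the objective. We show that the answer is $1/\log T$. Our ***main contributions*** are the following.

▷ **(1)** A lower bound of order $\alpha\sqrt{L\Delta}/\log T$ for every algorithm, valid for all balanced influence vectors at once (Theorem 1).

▷ **(2)** An algorithm, MERLIN, that selects its own influence vector and matches this bound up to an absolute constant (Theorem 2 and Corollary 1).

▷ **(3)** An exponential lower bound for strongly convex problems that synchronous gradient descent solves in polynomially many rounds (Theorem 3).

## 2 Related Works

| Result | Activations | Weights | Gradient norm |
|---|---|---|---|
| Bornstein et al. (2022) | independent | fixed | $\mathcal O(T^{-1/4})$ |
| Zhou & Pu (2025) | bounded delay | fixed | $\mathcal O(T^{-1/6})$ |
| Even et al. (2023) | arbitrary | fixed | $\mathcal O(T^{-1/4}+\zeta)$ |
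| Yang et al. (2022) | arbitrary | fixed | $\Omega(\zeta)$ |
| Su & Vaidya (2015) | arbitrary stragglers | free | $\to0$, scalar convex losses |
| **This paper** | arbitrary stragglers | free | $\Theta(1/\log T)$ |

*Table 1: Stated guarantees for non-IID data with gradient heterogeneity $\zeta$. Only leading terms are shown, and bounds on squared norms are converted to norms.*

**Asynchronous Learning.** Under arbitrary delays and non-IID data, asynchronous SGD is known to converge up to an additive heterogeneity term (Mishchenko et al., 2022; Even et al., 2023). Yang et al. (2022) prove that such a term is necessary for a fixed objective. Analyses without it assume bounded delays (Lian et al., 2018; Zhou & Pu, 2025) or pay for the slowest client in run-time (Maranjyan & Richtárik, 2025). Lower bounds for a fixed objective do not constrain an algorithm that may change the objective.

**Client Participation.** Wang et al. (2020) show that uneven local progress leads to a reweighted objective. Rahimi & Kalogerias (2026) obtain a polynomial rate for the objective induced by an unknown participation law. Gu et al. (2021), Wang & Ji (2022) and Xiang et al. (2026) obtain exact convergence under conditions on how often clients return. Our results show that reweighting alone does not preserve polynomial rates once all such conditions are removed.

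**Fault-Tolerant Optimization.** The closest formulation is that of Su & Vaidya (2015), who ask for an optimum of some sufficiently spread-out combination of the local losses. They prove asymptotic convergence for convex losses of one real variable, including in asynchronous systems. Their proof uses the convexity of the set of acceptable outputs, which can fail in higher dimension. We know of no earlier superpolynomial lower bound for this kind of problem.

**Techniques.** Hiding a chain of directions behind a random rotation is standard (Woodworth & Srebro, 2016; Carmon et al., 2020), and Lemma 4 is a version of that argument. Giving the links of a chain to different machines appears in Arjevani & Shamir (2015). Here one instance must be hard for all admissible objectives simultaneously, which requires new constructions. MERLIN uses stored gradients (Blatt et al., 2007) and normalized steps (Cutkosky & Mehta, 2020). Its averaging over time scales is related to selective prediction (Qiao & Valiant, 2019) and to swap-regret algorithms (Dagan et al., 2024; Peng & Rubinstein, 2024).

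## 3 Problem Formulation

**FL with Free Influence Scores.** Client $i\in[n]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. For $\Gamma\ge1$, define
$$
\mathcal P_\Gamma=\Big\{p\in\mathbb R^n:\ \sum_ip_i=1,\ \ 0\le p_i\le\frac\Gamma n\Big\},\qquad f_p=\sum_ip_if_i,\qquad \mathcal G_\Gamma(x)=\min_{p\in\mathcal P_\Gamma}\|\nabla f_p(x)\|.
$$
The goal is a model $x$ with small $\mathcal G_\Gamma(x)$. For example, $\Gamma=2$ allows any half of the clients to be ignored. Without a cap, a single client could solve the problem alone.

**Schedules and Rounds.** As in SWIFT, one client $i_t$ is active in iteration $t$. The schedule $i_1,i_2,\dots$ is arbitrary, but it is fixed before training.

Fix $\alpha\in(0,1/8]$ and let $s=\lfloor\alpha n\rfloor$. A *round* ends as soon as $n-s$ distinct clients have been active since the previous round ended. A client may miss any number of rounds. A schedule is *regular* if every completed round takes exactly $n-s$ iterations, the fewest possible.

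**Computation Models.** Our upper bound uses the first model below, and our lower bounds use the second.

- In the *weak model*, the active client obtains one stochastic gradient, at a point that it chose during its previous activation. It then reads its mailbox and may broadcast to all mailboxes. The future schedule is unknown.
- In the *strong model*, a randomized central controller knows the whole schedule. In iteration $t$ it makes $Q$ adaptive queries for the exact value and gradient of $f_{i_t}$. After $T$ iterations it outputs any point.

Since $Q$ is arbitrary, the strong model covers first-order methods on every communication graph with any finite budget of local steps.

## 4 Multi-Scale Eviction and Restart Learning (MERLIN)

A client that falls silent can be evicted, or it can be represented by its last gradient. Early eviction may remove too many clients, while late eviction makes the stored gradients stale. MERLIN runs several timeouts side by side.

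**A MERLIN Overview.** Given a target accuracy $\epsilon$, and the constants $L,\Delta,\sigma$ of Section 5, set
$$
K=\Big\lceil\frac{8\sqrt{L\Delta}}{\epsilon}\Big\rceil,\qquad J=\lceil32\alpha K\rceil,\qquad M=1+\Big\lfloor\frac{64\sigma^2}{n\epsilon^2}\Big\rfloor,\qquad P=K^22^J.
$$
Training lasts $P$ *phases*, each consisting of $2(JM+1)$ rounds. There are $J$ copies of the model. Copy $j\in\{0,\dots,J-1\}$ has timeout $\tau_j=K2^j$ and step-size $\gamma_j=\sqrt{\Delta/L}/\tau_j$. It restarts every $K\tau_j$ phases, and the phases between restarts form a *run*.

**Reports.** At its first activation in a phase, a client reads the $J$ current models. It then computes a mini-batch gradient of size $M$ at each of them. If it finishes within the phase, it *reports* these gradients. Let $S_k$ be the set of clients that report in phase $k$. Let $\mathrm{age}_i^k$ be the number of phases since the last report of client $i$, so that $\mathrm{age}_i^k=0$ for $i\in S_k$.

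> **Algorithm 1: MERLIN**
>
> For each phase $k=0,\dots,P-1$ and each copy $j$:
> 1. If $k$ begins a run, set $x_j^k\leftarrow x^0$.
> 2. Collect the reports of phase $k$.
> 3. If $k$ begins a run, set the pool $A_j^k\leftarrow S_k$. Otherwise **evict** silent clients: $A_j^k\leftarrow\{i\in A_j^{k-1}:\mathrm{age}_i^k<\tau_j\}$.
> 4. Let $g_j^k$ be $1/n$ times the sum, over $i\in A_j^k$, of the latest gradients reported for copy $j$.
> 5. Set $x_j^{k+1}\leftarrow x_j^k-\gamma_jg_j^k/\|g_j^k\|$, with no move if $g_j^k=0$.
>
> **Output:** Take the first good run (defined below) and a uniformly random phase $k$ in it. Return $x=x_j^k$ and the uniform distribution $p$ on $A_j^k$.

**Influence Selection.** For a run of copy $j$, let $N_{\rm ev}$ be its number of evictions. Let $D_{\rm st}$ be the average over its phases of $\frac1n\sum_{i\in A_j^k}\mathrm{age}_i^k/\tau_j$. The run is *good* if
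$$
N_{\rm ev}\le n/4\qquad\text{and}\qquad D_{\rm st}\le1/(4K).
$$
Both quantities depend only on the observed schedule. Lemma 2 shows that a good run always exists.

**No Server.** Clients broadcast their activations and reports, and they share a random seed. Each client can therefore replay Algorithm 1 from its mailbox. No step requires any particular client.

## 5 Theoretical Analysis

**Main Takeaway.** Down to accuracy of order $\alpha\sqrt{L\Delta}$, stragglers cost only a constant factor. Below that level the cost is exponential, whatever algorithm and influence vector are used. We take $x^0=0$.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Initial loss).** Every $f_i$ is non-negative, and $\frac1n\sum_if_i(x^0)\le\Delta$.

**Assumption 3 (Stochastic gradients).** Conditionally on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

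Both lower bounds use one schedule. The *dyadic intervals* of $\{1,\dots,2^h\}$ are those obtained by repeated halving, and they form a binary tree.

**Lemma 1 (Multi-Scale Schedule).** *Let $h\ge1$ be an integer with $\alpha n\ge9\Gamma h$. Put $b=\lfloor\alpha n/h\rfloor$ and $m=\lceil4\Gamma n/b\rceil$. There are a regular schedule of length $2^h$, and sets $B_I\subseteq[n]$ for the dyadic intervals with $|I|\ge2$, such that:*

1. *$|B_I|\le b$, and no member of $B_I$ is active during $I$.*
2. *If a family of at least $m$ such intervals is closed under taking parents, then fewer than $n/(2\Gamma)$ clients lie outside the union of its sets $B_I$.*

**Remark.** The lemma implies that, for every large coalition, the whole horizon splits into $\mathcal O(\Gamma h/\alpha)$ intervals, each of which misses a member. Every round is almost complete, yet no large coalition is heard in full more than logarithmically many times in succession.

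**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $Q\ge1$, $L,\Delta,\zeta>0$ and $\alpha n\ge9\Gamma\lceil\log_2T\rceil$. There are a regular schedule, a dimension $d$, and random losses that satisfy Assumptions 1 and 2 and $\sup_{x,i,j}\|\nabla f_i(x)-\nabla f_j(x)\|\le\zeta$, such that the output $x$ of any algorithm in the strong model obeys*
$$
\mathcal G_\Gamma(x)\ \ge\ \frac{c\,\alpha\min\{\sqrt{L\Delta},\zeta\}}{\Gamma^3\log T}
$$
*with probability at least $1/2$.*

**Theorem 2 (Convergence Rate of MERLIN).** *Let Assumptions 1–3 hold, and let $0<\epsilon\le\sqrt{L\Delta}$. On every schedule in the weak model, MERLIN needs at most*
$$
\mathcal O\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{n\epsilon^2}\Big)\Big)\cdot2^{512\,\alpha\sqrt{L\Delta}/\epsilon}
$$
*rounds. It returns $x$ and $p\in\mathcal P_2$ with $\mathbb E\|\nabla f_p(x)\|\le\epsilon$.*

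**Convergence Rate Remarks.** **(1)** For $\epsilon\ge\alpha\sqrt{L\Delta}$, Theorem 2 gives the round complexity of synchronous mini-batch SGD, including its linear speedup. Constants are not optimized. **(2)** Theorem 1 is unaffected by relabeling the clients uniformly at random, which makes each $i_t$ uniform on $[n]$. Correct *expected* activation rates therefore do not suffice for a polynomial rate. The independent sampling in SWIFT's model cannot be replaced by an assumption on marginals.

**Corollary 1 (Optimal Delay-Free Rate).** *Fix $\alpha,L,\Delta,\sigma$. Let $T$ be sufficiently large, and let $18\lceil\log_2T\rceil/\alpha\le n\le\sqrt T$. In either model, the minimax value of $\mathbb E\,\mathcal G_2(x)$ after $T$ iterations, over regular schedules and over losses in any dimension that satisfy Assumptions 1–3, is*
$$
\Theta\Big(\frac{\alpha\sqrt{L\Delta}}{\log T}\Big).
$$

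*Proof.* The lower bound is Theorem 1 with $\zeta=\sqrt{L\Delta}$. For the upper bound, apply Theorem 2 with $\epsilon=2048\,\alpha\sqrt{L\Delta}/\log_2T$. It needs $T^{1/4}\,\mathrm{polylog}(T)$ rounds, and at least $\lfloor\sqrt T\rfloor$ rounds are available. ∎

The dimension in Theorem 1 is exponential in $TQ$. The next result shows that an exponential barrier persists in polynomial dimension and under strong convexity.

**Theorem 3 (Strongly Convex Losses).** *There is an absolute constant $C$ with the following property. Let $\alpha n\ge9\Gamma$, $Q\ge1$ and $T=2^{\lfloor\alpha n/(9\Gamma)\rfloor}$. There are a regular schedule and random non-negative losses in dimension $d\le n^C\log(2Q)$ that are $2$-smooth and $n^{-C}$-strongly convex, with $f_i(0)=1/2$. With probability at least $1/2$, the output $x$ of any algorithm in the strong model satisfies*
$$
f_p(x)-\min f_p\ \ge\ n^{-C}\qquad\text{for every }p\in\mathcal P_\Gamma.
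$$

**Complexity Remarks.** **(1)** If all clients respond in every round, gradient descent reaches this accuracy in $\mathrm{poly}(n)$ rounds. **(2)** For fixed $\alpha$ and $\Gamma\ge2$, the exponent has the right order. Run one copy of gradient descent for each coalition of at least $n-2s$ clients. Phase $k$ advances the copy of $S_k$, so some copy finishes within $2^{\mathcal O(n)}$ rounds. The same idea shows why Theorem 1 needs $n\gtrsim\log T$.

## 6 Conclusion

Lowering the influence of delayed clients restores convergence without a delay bound, but the best possible rate is $1/\log T$. Polynomial guarantees therefore need further structure in the schedule or in the data. MERLIN assumes that broadcasts reach every mailbox and that the schedule does not react to the samples. Matching the lower bound without these two assumptions remains open.

## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
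- D. Blatt, A. Hero, H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM J. Optim.*, 2007.
- M. Bornstein, T. Rabbani, E. Wang, A. S. Bedi, F. Huang. SWIFT: Rapid decentralized federated learning via wait-free model communication. arXiv:2210.14026, 2022.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. STOC, 2024.
- M. Even, A. Koloskova, L. Massoulié. Asynchronous SGD on graphs. arXiv:2311.00465, 2023.
- X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
- X. Lian, W. Zhang, C. Zhang, J. Liu. Asynchronous decentralized parallel stochastic gradient descent. ICML, 2018.
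- A. Maranjyan, P. Richtárik. Ringleader ASGD. arXiv:2509.22860, 2025.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
- B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
- M. Qiao, G. Valiant. A theory of selective prediction. COLT, 2019.
- H. Rahimi, D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.
- L. Su, N. Vaidya. Fault-tolerant multi-agent optimization: Part III. arXiv:1509.01864, 2015.
- J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
- S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
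- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability. arXiv:2609.04763, 2026.
- H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. ICML, 2022.
- Y. Zhou, S. Pu. Asynchronous decentralized SGD under non-convexity: A block-coordinate descent framework. arXiv:2505.10322, 2025.

---

# Supplementary Material

## A Proofs of the Main Theorems

The auxiliary Lemmas 2–4 are stated in Appendix B and proved in Appendix C.

Fix a smooth non-decreasing function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Write $y^\pm=\max\{\pm y,0\}$. A subscript $p$ denotes the $p$-weighted average over clients.

In both lower bounds we use the schedule of Lemma 1 with $T=2^h$. We may round $T$ up, since an algorithm can ignore extra iterations. Number the queries $\nu=1,\dots,TQ$, and let $t(\nu)$ be the iteration of query $\nu$. With $\omega=b/n$, the hypotheses of Lemma 1 give
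$$
b\ge8\Gamma,\qquad n\ge72\Gamma,\qquad \omega\ge\frac{\alpha}{2h},\qquad\frac{4\Gamma}\omega\le m\le\frac{5\Gamma}\omega,\qquad m\le n.\tag{1}
$$

**Plans.** A *plan* is a left-to-right list of dyadic intervals that partition $\{t,\dots,T\}$. We call $t$ its *position*, and the empty plan has position $T+1$. The initial plan is the single interval $\{1,\dots,T\}$.

Two moves act on the first interval $I$ of a plan. A *skip* deletes $I$. A *split*, allowed if $|I|\ge2$, replaces $I$ by its two halves. After any sequence of moves from the initial plan, the intervals that were split are distinct and closed under taking parents. The resulting list has length $1+\#\text{splits}-\#\text{skips}$.

### A.1 Proof of Theorem 1

We first build a discrete search problem in which every balanced $p$ has a descent move until the plan is empty. We then embed it in a smooth problem at a loss that is independent of $T$.

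**The state tree.** Each *state* carries a plan, a counter $k$ and a set $D\subseteq[n]$. The root $o$ carries the initial plan, $k=0$ and $D=\emptyset$. A state with an empty plan is *terminal* and has no children. Any other state, with first interval $I$, has the following children.

- If $k<2m$, it has a *skip* child and, when $|I|\ge2$, a *split* child. Each applies the corresponding move and increases $k$ by one. The split child also replaces $D$ by $D\cup B_I$.
- If $k=2m$, it has a single *reset* child. This is a new state that carries the same data as the root.

Truncate the tree at depth $TQ+1$, and let $\mathcal V$ be its finite set of states. All degrees are at most three.

Put $\beta=1/(16m)$, so that $\omega/(80\Gamma)\le\beta\le\omega/64$ by (1). Client $i$ gives each state the potential
$$
V_i(v)=\mathbf 1[i\in D]-2\beta k\in[-\tfrac14,1],
$$
and gives each edge the weight
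$$
w_i(e)=\begin{cases}\mathbf 1[i\in B_I]&\text{if $e$ skips $I$ and }|I|\ge2,\\ \omega\,\mathbf 1[i\ne i_t]&\text{if $e$ skips }\{t\},\\ \omega&\text{if $e$ is a split or a reset.}\end{cases}
$$
For $p\in\mathcal P_\Gamma$, every edge satisfies $w_p(e)\le\Gamma\omega$.

**Descent moves.** We claim that, for every $p\in\mathcal P_\Gamma$, every non-leaf state $v$ has a child $v'$ with
$$
V_p(v')\le V_p(v)-\beta\qquad\text{and}\qquad w_p(vv')\ge\beta.\tag{2}
$$
There are four cases.

- *$k=2m$.* The plan is non-empty, so at least $m$ of the last $2m$ moves were splits. By Lemma 1, fewer than $n/(2\Gamma)$ clients lie outside $D$, so $p(D)\ge1/2$. Hence $V_p(v)\ge1/4$, while the reset child has potential $0$.
- *$k<2m$ and $I=\{t\}$.* The skip lowers $V_p$ by $2\beta$ and has weight $\omega(1-p_{i_t})\ge\omega/2$.
- *$k<2m$, $|I|\ge2$ and $p(B_I)\ge\beta$.* The skip lowers $V_p$ by $2\beta$ and has weight $p(B_I)$.
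- *$k<2m$, $|I|\ge2$ and $p(B_I)<\beta$.* The split changes $V_p$ by at most $p(B_I)-2\beta\le-\beta$ and has weight $\omega$.

**The smooth embedding.** Let $\eta=1/(480\Gamma^2)$ and $\epsilon_0=\eta\beta/20$. For $c\in\mathbb R^{\mathcal V}$, define
$$
F_i(c)=\sum_v\Big[\tfrac12V_i(v)c_v^2+3(c_v^-)^2\Big]-\eta\sum_{\text{edges }vv'}w_i(vv')\,c_vc_{v'}-\eta\beta c_o+\Big(\sum_vc_v^2-1\Big)^2.\tag{3}
$$
Roughly, a stationary point of $F_p$ is a non-negative eigenvector of a matrix supported on the tree. Lemma 3, a Perron–Frobenius type estimate, shows that (2) rules out even approximate stationary points unless they reach the leaves.

**Flattening near zero.** Replace each term $q(y)$ of the form $c_v^2$, $(c_v^-)^2$ or $c_vc_{v'}$ in (3), including those in the last bracket, by
$$
q^\delta(y)=\theta\big(\|y\|/(4\delta)\big)\,q(y).
$$
Here $y$ consists of the one or two coordinates in that term. Call the resulting function $F_i^\delta$.

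The term $q^\delta$ vanishes for $\|y\|\le2\delta$, and $q^\delta(y)=\delta^2q^1(y/\delta)$. Hence $\nabla q^\delta$ is Lipschitz with an absolute constant. Each coordinate occurs in boundedly many terms, with bounded coefficients. The sums in (3) therefore have Lipschitz gradients with an absolute constant, and they vanish at zero together with their gradients.

It follows that, on $\|c\|\le4$, the value, gradient norm and smoothness constant of $F_i^\delta$ are bounded by an absolute constant. Since $\mathcal V$ is finite, we also have $\nabla F_i^\delta\to\nabla F_i$ uniformly on this ball as $\delta\to0$.

Let $\tilde c$ denote $c$ with its leaf coordinates set to zero. Fix $\delta$ so small that
$$
\|c-\tilde c\|\le\tfrac1{10},\qquad\|\nabla F_i^\delta(c)-\nabla F_i(\tilde c)\|+(C_0+1)\|c-\tilde c\|\le\epsilon_0/2\tag{4}
$$
for all $i$, whenever $\|c\|\le2$ and all leaf coordinates of $c$ have absolute value below $\delta$. Here $C_0$ is the absolute constant defined next.

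**The losses.** Let $U\in\mathbb R^{d\times\mathcal V}$ have uniformly random orthonormal columns $u_v$. Let $C_0$ be an absolute constant that bounds the absolute value, gradient norm and smoothness constant of the last term in
$$
\hat f_i(x)=C_0+\frac{C_0+1}2\big((\|x\|-1)^+\big)^2+\big(1-\theta(\|x\|/4)\big)F_i^\delta(U^\top x).
$$
Then $\hat f_i\ge0$. The smoothness constant of $\hat f_i$, the value $\hat f_i(0)$ and the differences $\|\nabla\hat f_i-\nabla\hat f_j\|$ are all at most $C_1=2C_0+1$.

**The leaves stay hidden.** Let $Z_0=\{o\}$. For $\nu\ge1$, let $Z_\nu$ be the set of states of depth at most $\nu$ that, together with all their ancestors, have position at most $t(\nu)$. These sets are increasing.

Write $t=t(\nu)$. We claim that an edge with $w_{i_t}>0$ and one end in $Z_{\nu-1}$ has both ends in $Z_\nu$. Moving to a parent stays in $Z_{\nu-1}$. Splits and resets do not increase the position. If the edge skips $I$ from a state in $Z_{\nu-1}$, then $\min I\le t$, and $w_{i_t}>0$ implies $t\notin I$. The new position $\max I+1$ is then at most $t$. This proves the claim.

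Suppose that $|\langle u_v,x\rangle|<\delta$ for all $v\notin Z_{\nu-1}$. By the claim, a flattened term of $F_{i_t}^\delta$ that has a non-zero coefficient and involves a state outside $Z_\nu$ involves only states outside $Z_{\nu-1}$. It therefore vanishes near $x$, whether or not the vectors outside $Z_\nu$ are replaced by zero. For $\|x\|>4$, the losses do not depend on $U$.

Thus Lemma 4 applies with $\varrho=4$ once $d$ is large enough. The set $Z_{TQ}$ contains no leaf, since every leaf has position $T+1$ or depth $TQ+1$. So, with probability at least $1/2$, the output $x$ either has $\|x\|>4$ or has $|\langle u_v,x\rangle|<\delta$ at every leaf.

**The output is not stationary.** Work on this event, and fix any $p\in\mathcal P_\Gamma$. If $\|x\|\ge2$, then $\|\nabla\hat f_p(x)\|\ge(C_0+1)-C_0=1$. If $\|x\|<2$, put $c=U^\top x$. Then
$$
\nabla\hat f_p(x)=\lambda x+U\nabla F_p^\delta(c),\qquad\lambda=(C_0+1)(1-1/\|x\|)^+.
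$$
Suppose that this gradient has norm at most $\epsilon_0/2$. Multiplying by $U^\top$ and using (4) gives $\|\nabla F_p(\tilde c)+\lambda\tilde c\|\le\epsilon_0$. Lemma 3 yields $\|\tilde c\|\le1/2$ and $\lambda>3$.

Hence $\|c\|\le0.6$ and $\|x\|>1$. The component $x_\perp$ orthogonal to the columns of $U$ then has norm at least $0.8$. The corresponding component of the gradient is $\lambda x_\perp$, whose norm exceeds $2$. This is a contradiction. Therefore, for every $p\in\mathcal P_\Gamma$,
$$
\|\nabla\hat f_p(x)\|\ge\epsilon_0/2=\Omega\big(\alpha/(\Gamma^3h)\big).
$$

**Rescaling.** Let $G=\min\{\sqrt{L\Delta},\zeta\}$ and $f_i(x)=\frac{G^2}{C_1L}\hat f_i(Lx/G)$. These losses satisfy all the stated assumptions, and gradient norms are multiplied by $G/C_1$. ∎

### A.2 Proof of Theorem 2

By Lemma 2, a good run exists. The selected run and its pools depend only on the schedule, so they are deterministic. We drop the index $j$ of its copy.

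**Descent.** Let $\phi_k=\frac1n\sum_{i\in A^k}f_i$. Each $\phi_k$ is $L$-smooth. The pools shrink and the losses are non-negative, so $0\le\phi_{k+1}\le\phi_k$ within the run. At its first phase, $\phi_k(x^0)\le\Delta$.

Put $e^k=g^k-\nabla\phi_k(x^k)$. Then
$$
\Big\langle\nabla\phi_k(x^k),\frac{g^k}{\|g^k\|}\Big\rangle\ge\|g^k\|-\|e^k\|\ge\|\nabla\phi_k(x^k)\|-2\|e^k\|.
$$
Smoothness gives
$$
\phi_k(x^{k+1})\le\phi_k(x^k)-\gamma\|\nabla\phi_k(x^k)\|+2\gamma\|e^k\|+L\gamma^2/2,\tag{5}
$$
and this also holds when $g^k=0$.

**Bounding the error.** The stored gradient of $i\in A^k$ was computed in the same run, at distance at most $\gamma\,\mathrm{age}_i^k$ from $x^k$. The sampling error in $g^k$ is $1/(nM)$ times a sum of at most $nM$ martingale differences, whose indices are fixed by the schedule. Hence
$$
\mathbb E\|e^k\|\le\frac{L\gamma}n\sum_{i\in A^k}\mathrm{age}_i^k+\frac\sigma{\sqrt{nM}}.
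$$
Since $L\gamma\tau=\sqrt{L\Delta}$, the first term averages to $\sqrt{L\Delta}\,D_{\rm st}\le\sqrt{L\Delta}/(4K)$ over the run.

**Finishing the bound.** Sum (5) over the $K\tau$ phases of the run, and use $\tau\ge K$:
$$
\frac1{K\tau}\sum_k\mathbb E\|\nabla\phi_k(x^k)\|\le\frac{\Delta}{\gamma K\tau}+\frac{\sqrt{L\Delta}}{2K}+\frac{2\sigma}{\sqrt{nM}}+\frac{L\gamma}2\le\frac{2\sqrt{L\Delta}}K+\frac{2\sigma}{\sqrt{nM}}\le\frac\epsilon2.
$$
Every pool of a good run has at least $n-2s-n/4\ge n/2$ members. So $p\in\mathcal P_2$ and $\|\nabla f_p(x^k)\|\le2\|\nabla\phi_k(x^k)\|$, which proves the accuracy claim.

The number of rounds is $2(JM+1)K^22^J\le2MK^24^J$, and $J\le256\,\alpha\sqrt{L\Delta}/\epsilon+5$. ∎

### A.3 Proof of Theorem 3

One block of the model is forced to equal $p$ approximately. That block switches on a chain whose links belong to clients with substantial weight, in an order that the schedule never supplies. Take $h=\lfloor\alpha n/(9\Gamma)\rfloor$.

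**One chain per coalition.** Call $A\subseteq[n]$ *large* if $|A|\ge n/(2\Gamma)$. For a large $A$, start from the initial plan. Split the first interval $I$ if $|I|\ge2$ and $B_I\cap A=\emptyset$, and skip it otherwise. Continue until the plan is empty.

By Lemma 1 there are fewer than $m$ splits. So there are $k\le m\le n$ skipped intervals $I_1,\dots,I_k$, and they partition $\{1,\dots,T\}$ in order. For each $j$, choose an *owner* $\pi_j\in A$ that is inactive throughout $I_j$. This is possible because either $B_{I_j}\cap A\ne\emptyset$, or $|I_j|=1$ and $|A|\ge2$.

The model is $x=(a,z)$, where $a\in\mathbb R^n$, $z=(z_0,\dots,z_n)$ and $z_l\in\mathbb R^{d_0+n}$. Independently for each block $l$ and each large $A$, draw uniformly random orthonormal vectors $u_{l,A,1},\dots,u_{l,A,k}$ in block $l$. Put $y_0=2n$, $y_j=\langle u_{l,A,j},z_l\rangle$ and $\varphi(y)=\int_0^y\theta$. Define the convex function
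$$
H_{i,l,A}(z_l)=\sum_{j:\ \pi_j=i}\varphi(y_{j-1}-y_j).
$$
Its terms are the *links* owned by $i$. Set $H_{i,l,A}=0$ when $A$ is not large.

**Switching between chains.** Let $\xi=1/(16n(n+1))$. Choose $n+1$ disjoint bands $(\kappa_l-\xi,\kappa_l+\xi)$ inside $[\frac1{4n},\frac3{8n}]$. Define
$$
A_l(a)=\{i:a_i>\kappa_l\},\qquad\psi_l(a)=\prod_{i=1}^n\theta\Big(\frac{|a_i-\kappa_l|}\xi\Big),\qquad H_i(a,z)=\sum_{l=0}^n\psi_l(a)\,H_{i,l,A_l(a)}(z_l).
$$
The factor $\psi_l$ vanishes near every point where $A_l$ changes, so $H_i$ is smooth. It is convex in $z$, with $\|\nabla_zH_i\|\le4n^2$ and $0\le H_i\le4n^2(1+\|z\|)$.

For $\varrho\ge1$, let $\tilde H_i(x)=(1-\theta(\|x\|/\varrho))H_i(x)$. The cutoff has gradient $\mathcal O(1/\varrho)$ and Hessian $\mathcal O(1/\varrho^2)$. So, for an absolute constant $C_2\ge1$,
$$
\|\nabla_z\tilde H_i\|\le C_2n^2,\qquad\nabla_{zz}^2\tilde H_i\succeq-(C_2n^2/\varrho)\,\mathrm{Id}.\tag{6}
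$$
Set $\mu=1/(16n^3)$ and $\varrho=4C_2n^2/\mu$. At each point only $n+1$ chains contribute, and the first two derivatives of $\psi_l$ are polynomially bounded in $n$. Hence there is $\Pi\ge1$, polynomial in $n$ and independent of $d_0$, that bounds $\|\nabla\tilde H_i\|$ and $\|\nabla^2\tilde H_i\|$ everywhere. With $\eta=\mu/(32n\Pi^2)$, define
$$
f_i(a,z)=\tfrac12\|a-e_i\|^2+\eta\Big(\frac\mu2\|z\|^2+\tilde H_i(a,z)\Big).
$$

**Regularity.** We have $f_i\ge0$, and $f_i(0)=1/2$ because $A_l(0)=\emptyset$. The Hessian is at most $(1+\eta\Pi)\,\mathrm{Id}\preceq2\,\mathrm{Id}$. By (6), its quadratic form in a direction $(\dot a,\dot z)$ is at least
$$
\|\dot a\|^2+\eta\Big(\tfrac34\mu\|\dot z\|^2-\Pi\|\dot a\|^2-2\Pi\|\dot a\|\|\dot z\|\Big)\ \ge\ \tfrac12\|\dot a\|^2+\tfrac12\eta\mu\|\dot z\|^2.
$$
Here we used $2\Pi\|\dot a\|\|\dot z\|\le\frac\mu4\|\dot z\|^2+\frac{4\Pi^2}\mu\|\dot a\|^2$. Thus $f_i$ is $n^{-C}$-strongly convex.

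**The last directions stay hidden.** Let $Z_0=\emptyset$, and let $Z_\nu$ consist of the triples $(l,A,j)$ with $\max I_j<t(\nu)$. Write $t=t(\nu)$, and consider a link $j$ owned by $i_t$. Then $t\notin I_j$.

- If $I_j$ lies before $t$, the link uses only vectors indexed by $Z_\nu$.
- If $I_j$ lies after $t$, then $j\ge2$ and neither of its vectors is indexed by $Z_\nu$. The link vanishes near any point with $|y_{j-1}|,|y_j|<1/4$. It also vanishes if both vectors are replaced by zero.

So Lemma 4 applies with $\delta=1/4$. There are at most $n(n+1)2^n$ vectors and $2^nQ$ queries, so $d_0=\mathcal O(\varrho^2(n+\log Q))$ suffices. With probability at least $1/2$, the output either has $\|x\|>\varrho$ or has $|y_k|<1/4$ at the end of every chain.

**The output is not optimal.** Work on this event. Suppose that $\|\nabla f_p(x)\|\le\eta/(32n^2)$ for some $p\in\mathcal P_\Gamma$.

The $a$-component of the gradient gives $\|a-p\|\le2\eta\Pi\le1/(16n)$. The $z$-component and (6) give $\|z\|\le\varrho/4+n/2$. Hence $\|x\|<\varrho/2$, and the cutoff equals one near $x$.

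One of the $n+1$ bands, say band $l$, contains no coordinate of $a$. Then $\psi_l(a)=1$. The set $A=A_l(a)$ contains every client with $p_i\ge1/(2n)$. These clients carry at least half of the weight, so $A$ is large. Moreover, every $i\in A$ has $p_i\ge1/(8n)$.

In the chain of $(l,A)$ we have $y_0=2n$ and $|y_k|<1/4$. So there is a last index $j$ with $y_{j-1}-y_j\ge1$, and then $y_{j'}\le n$ for all $j'\ge j$. Moving along $v=\sum_{j'\ge j}u_{l,A,j'}$ changes only link $j$ and the quadratic term. Therefore
$$
\langle\nabla f_p(x),v\rangle=\eta\Big(\mu\sum_{j'\ge j}y_{j'}-p_{\pi_j}\Big)\le\eta\Big(\mu n^2-\frac1{8n}\Big)=-\frac\eta{16n}.
$$
Since $\|v\|\le\sqrt n$, this contradicts the assumed bound on the gradient. Thus $\|\nabla f_p(x)\|>\eta/(32n^2)$ for every $p\in\mathcal P_\Gamma$. By $2$-smoothness, $f_p(x)-\min f_p\ge\frac14\|\nabla f_p(x)\|^2\ge n^{-C}$. ∎

## B Additional Lemmas

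**Lemma 2 (A Good Run Exists).** *On every schedule that completes $P$ phases, $|S_k|\ge n-2s$ for all $k$, and MERLIN has a good run.*

**Lemma 3 (No Stationarity Away from the Leaves).** *In the setting of Appendix A.1, let $p\in\mathcal P_\Gamma$ and $\lambda\ge0$. Let $c\in\mathbb R^{\mathcal V}$ vanish on all leaves. If $\|\nabla F_p(c)+\lambda c\|\le\epsilon_0$, then $\|c\|\le1/2$ and $\lambda>3$.*

For the last lemma, let the losses depend on finitely many random unit vectors $(u_v)_{v\in\mathcal V}$. Write $f_i^Z$ for the loss with $u_v$ replaced by zero for all $v\notin Z$. Call $x$ *blind outside $Z$* if $\|x\|>\varrho$, or if $|\langle u_v,x\rangle|<\delta$ for all $v\notin Z$.

**Lemma 4 (Hidden Directions).** *Let $N=TQ$, and let $Z_0\subseteq\dots\subseteq Z_N\subseteq\mathcal V$ be deterministic. Assume the following.*

1. *Given all the other vectors, each $u_v$ is uniform on the unit sphere of a subspace of dimension at least $d_0\ge2\varrho^2\delta^{-2}\ln(4(N+1)|\mathcal V|)$.*
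2. *For $i=i_{t(\nu)}$, the functions $f_i$ and $f_i^{Z_\nu}$ agree near every point that is blind outside $Z_{\nu-1}$.*

*Then the output of any algorithm in the strong model is blind outside $Z_N$ with probability at least $1/2$.*

## C Lemma Proofs

**Proof of Lemma 1.** Form each $B_I$ from $b$ independent uniform samples of $[n]$. Every parent-closed family of at least $m$ intervals contains one of exactly $m$ intervals. There are at most $4^m$ of the latter, by the Catalan bound.

A fixed family of size $m$ misses a fixed set of at least $n/(2\Gamma)$ clients with probability at most $e^{-mb/(2\Gamma)}$. Since $b\ge8\Gamma$ and $mb\ge4\Gamma n$, property 2 fails with probability at most
$$
2^n4^me^{-mb/(2\Gamma)}\le2^ne^{-mb/(4\Gamma)}\le(2/e)^n<1.
$$
Fix sets for which it holds.

Each iteration $t$ lies in $h$ dyadic intervals of length at least two. Their sets contain at most $hb\le s$ clients in total. Cut time into consecutive blocks of $n-s$ iterations. Choose $i_t$ outside those $h$ sets and different from the earlier clients of its block. At most $s+(n-s-1)<n$ clients are excluded, so a choice exists. The resulting schedule is regular and satisfies property 1. ∎

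**Proof of Lemma 2.** Put $q=JM+1$. A client that is active $q$ times in a phase reports. A client that does not report therefore misses more than $q$ of the $2q$ rounds. Each round is missed by $s$ clients, so at most $2s$ clients fail to report.

An *absence* is a maximal block of consecutive phases in which a given client does not report. The total length of all absences is at most $2\alpha nP$. Let $N_j$ count the absences of length at least $\tau_j$. The timeouts double, so $\sum_j\tau_jN_j\le4\alpha nP$.

Choose a copy uniformly at random, and then choose one of its $P/(K\tau_j)$ runs uniformly. Distinct evictions in copy $j$ come from distinct absences of length at least $\tau_j$. Hence
$$
\mathbb E\,N_{\rm ev}\le\frac1J\sum_j\frac{K\tau_j}PN_j\le\frac{4\alpha nK}J\le\frac n8.
$$
At most $2\alpha nP$ pairs $(i,k)$ have $i\notin S_k$. For each such pair, the sum of $\mathrm{age}_i^k/\tau_j$ over the copies with $i\in A_j^k$ is at most $2$, because these copies have $\tau_j>\mathrm{age}_i^k$. Hence
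$$
\mathbb E\,D_{\rm st}\le\frac{4\alpha nP}{JPn}\le\frac1{8K}.
$$
Thus $\mathbb E[4N_{\rm ev}/n+4KD_{\rm st}]\le1$, and some run is good. ∎

**Proof of Lemma 3.** Let $W$ be the symmetric matrix with entries $\eta w_p(vv')$ on edges and zero elsewhere. Its entries are non-negative, and $\|W\|\le3\eta\Gamma\omega\le\beta/2$.

Put $g=\nabla F_p(c)+\lambda c$, $E=4(1-\|c\|^2)-\lambda\le4$ and $r=Wc^--g$. Differentiating (3) gives
$$
r_v=(E-V_p(v))c_v+6c_v^-+(Wc^+)_v+\eta\beta\,\mathbf 1[v=o].\tag{7}
$$

*Negative coordinates.* If $c_v<0$, the first two terms of (7) sum to $(6-E+V_p(v))c_v^-\ge c_v^-$. Therefore $\|c^-\|\le\|r\|\le\epsilon_0+\|c^-\|/2$, and so
$$
\|c^-\|\le\|r\|\le2\epsilon_0=\eta\beta/10.
$$
Whatever the sign of $c_v$, it also follows that
$$
V_p(v)\le E\quad\Longrightarrow\quad r_v\ge(Wc^+)_v+\eta\beta\,\mathbf 1[v=o].\tag{8}
$$

*Low states.* Let $\mathcal L=\{v:V_p(v)\le E+\beta\}$. A state $v\in\mathcal L$ with $c_v>0$ is not a leaf. By (2), it has a child $v'$ with $V_p(v')\le E$ and $W_{vv'}\ge\eta\beta$. Then (8) gives $r_{v'}\ge\eta\beta c_v$. Distinct states have distinct children, so
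$$
\|c^+_{\mathcal L}\|\le\|r\|/(\eta\beta)\le1/10.
$$

*High states.* If $v\notin\mathcal L$ and $c_v>0$, then (7) gives $\beta c_v\le(Wc^+)_v+\eta\beta\mathbf 1[v=o]-r_v$. Therefore
$$
\|c^+_{\mathcal V\setminus\mathcal L}\|\le\tfrac12\|c^+\|+\eta+\eta/10.
$$

*Conclusion.* Adding the last two bounds gives $\|c^+\|\le0.2+2.2\eta$, and hence $\|c\|\le1/2$. Consequently $E\ge3-\lambda$. If $\lambda\le3$, then $V_p(o)=0\le E$, and (8) gives $r_o\ge\eta\beta$. This contradicts $\|r\|\le\eta\beta/10$. ∎

**Proof of Lemma 4.** Run the algorithm, with the same random seed, against a surrogate oracle that answers query $\nu$ using $f^{Z_\nu}_{i_{t(\nu)}}$. Let $x_1,\dots,x_N$ be its queries and $x_{N+1}$ its output.

In this execution, $x_\nu$ is a function of the seed and of $(u_v)_{v\in Z_{\nu-1}}$. For $v\notin Z_{\nu-1}$, condition on the seed and on all vectors other than $u_v$. The standard spherical cap bound gives
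$$
\Pr\big[\|x_\nu\|\le\varrho\ \text{ and }\ |\langle u_v,x_\nu\rangle|\ge\delta\big]\le2e^{-d_0\delta^2/(2\varrho^2)}.
$$
By a union bound, with probability at least $1/2$ every $x_\nu$ is blind outside $Z_{\nu-1}$. On this event, hypothesis 2 and induction on $\nu$ show that the true and surrogate executions coincide. ∎
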